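# Global convergence of randomized block Kaczmarz with heavy ball momentum for well-posed complex phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized block Kaczmarz with heavy ball momentum (RBK-HB) for noiseless complex phase retrieval, with blocks sampled with replacement. Suppose that no two measurement vectors are parallel and that the solution is nondegenerate and unique up to a global phase. We prove that RBK-HB converges linearly from every initial point, in mean square and almost surely, once the momentum and block size exceed explicit thresholds. These depend only on the relaxation factor and the coherence of the measurement vectors. For coherence at most 1/4, relaxation 1, momentum 0.9 and block size 8 work in every dimension. The result covers almost every system of $m\ge 2n$ measurements in $\mathbb C^n$, the smallest possible number. With relaxation 1 and momentum at most 0.2, the method can instead be trapped forever, on an open set of problems. The constants in our rate depend on the problem, and we claim no polynomial running time.

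**Keywords:** Phase retrieval; randomized block Kaczmarz; heavy ball momentum; global convergence.

## 1. Introduction

In phase retrieval one seeks a signal $\hat x\in\mathbb C^n$ from the intensities

$$y_i=|a_i^*\hat x|^2,\qquad i=1,\dots,m. \tag{1}$$

We call the known vectors $a_i$ *rows*. At best, the data determine the circle $Z=\{e^{\mathrm i\theta}\hat x:\theta\in\mathbb R\}$.

The Kaczmarz method was applied to (1) by Wei [1]. For random rows and $m\ge Cn$, it converges linearly from a good initial point, both for real signals [2] and for complex ones [3,4]. Tan and Vershynin [5] allow an arbitrary initial point, in the real case and with a fresh measurement at each step. Gradient descent [6] and approximate message passing [7] have been analyzed from random starts for real Gaussian rows. For arbitrary rows, Melnyk [8] obtains stationarity with decreasing step sizes, which does not imply recovery.

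Duan, Zhang, Zhang and Wang [9] combined block averaging [10] with heavy ball momentum [11] and called the method RBK-HB. Their theorem is local, assumes restricted strong convexity, and allows only a small momentum. Their experiments suggest much more. Momentum reduced the number of measurements needed, and with momentum 0.9 and blocks of 8 rows the initial point hardly mattered. Existing theory for momentum in linear systems [11,12] concerns speed and does not address these effects.

We show that momentum changes which problems the method can solve. With enough momentum and a matching block size, RBK-HB solves every well-posed problem with non-parallel rows, from every initial point (Theorem 1). It needs no random model for the rows, no restarts and no added noise. Global convergence therefore holds for generic rows at the information-theoretic limit $m=2n$ (Corollary 1). With small momentum the same statement is false (Theorem 2). We know of no earlier global recovery theorem for a Kaczmarz method on a fixed complex system.

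## 2. Randomized block Kaczmarz with heavy ball momentum method

Throughout, $n\ge2$, $\|a_i\|=1$, and the coherence satisfies

$$\mu=\max_{i\ne j}|a_i^*a_j|<1 .$$

Let $\Pi_i=a_ia_i^*$, $b_i=\sqrt{y_i}$ and $b=\max_i b_i$. With $\operatorname{sgn}t=t/|t|$ and $\operatorname{sgn}0=1$, put

$$r_i(x)=|a_i^*x|-b_i,\qquad g_i(x)=r_i(x)\operatorname{sgn}(a_i^*x)\,a_i .$$

**Algorithm 1** RBK-HB [9]

> **Input:** $x_0,\eta,\alpha,\beta$. Set $x_{-1}=x_0$.
>
> **For** $k=0,1,\dots$ **do**
>
> draw a block $\gamma_k$ of $\eta$ independent uniform indices from $\{1,\dots,m\}$
>
> $x_{k+1}=x_k-\frac{\alpha}{\eta}\sum_{i\in\gamma_k}g_i(x_k)+\beta(x_k-x_{k-1})$
>
> **End for**

We call (1) *well-posed* if

- **(W1)** its solution set is $Z$, and
- **(W2)** the vectors $\Pi_i\hat x$ span a real space of dimension $2n-1$.

Condition (W2) says that the Jacobian of (1) at $\hat x$ has only the unavoidable kernel $\mathbb R\,\mathrm i\hat x$.

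Set $\omega=\alpha/(1-\beta)$. Our conditions on the parameters are $0<\alpha\le1$, $0<\beta<1$ and

$$\omega\ge\omega_0(\mu):=\begin{cases}10,&\mu\le 1/4,\\ 2\cdot10^4(1-\mu^2)^{-5},&\mu>1/4,\end{cases}\qquad\qquad \frac{\omega}{\eta}+\frac{\alpha}{1+\beta}<2. \tag{2}$$

The first inequality makes some sequences of blocks unstable. The second keeps the iteration stable on average. They can be met for every $\mu<1$, and $(\alpha,\beta,\eta)=(1,0.9,8)$ meets them when $\mu\le1/4$. They imply

$$\beta\ge0.9,\qquad \omega/\eta<2,\qquad \eta\ge6,\qquad \omega(1-\mu^2)\ge9.3 .$$

A *state* is a pair $\xi=(x,x')$ of current and previous iterates. Put

$$v=x-x',\qquad p=\frac{x-\beta x'}{1-\beta}.$$

With $g_\gamma=\eta^{-1}\sum_{i\in\gamma}g_i$, a step with the block $\gamma$ acts by

$$p^+=p-\omega g_\gamma(x),\qquad v^+=\beta v-\alpha g_\gamma(x). \tag{3}$$

States with $v=0$ are *rest states*, and for them $p=x$.

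Write $F_\gamma$ for one step, and $L_\gamma$ for the linear step obtained by setting all $b_i=0$. Then $\|F_\gamma\xi-L_\gamma\xi\|\le b$. A *word* $w$ is a finite sequence of blocks, of length $|w|$. The compositions $F_w$ and $L_w$ differ by a bounded map. The block $[i]$ consists of $\eta$ copies of $i$, and *holding row $i$* means repeating $[i]$.

A set $\mathcal U$ of states is *reachable* from a set $K$ if there is $T$ such that each $\xi\in K$ has a word with $|w|\le T$ and $F_w\xi\in\mathcal U$. Words of bounded length map bounded sets to bounded sets. Constants $c,C>0$ may depend on the problem and the parameters.

## 3. Main Convergence Result

**Theorem 1** Let (1) be well-posed, let $\mu<1$, and let (2) hold. There are $C<\infty$ and $q<1$, depending on the problem and the parameters, such that for every $x_0\in\mathbb C^n$ and every $k$,

$$\mathbb E\operatorname{dist}(x_k,Z)^2\le Cq^k\operatorname{dist}(x_0,Z)^2 .$$

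Moreover, $x_k$ converges almost surely, at a linear rate, to a point of $Z$.

The passage from reachability to convergence is standard for Markov chains [13]. The main work is to show that a finite menu of blocks can steer any state to the solution. We first drive the state far away, where the dynamics is almost linear. There, two rows generate a dense part of a symplectic group, which lets us aim. We then descend with a block that contracts all directions in the span of these rows equally.

### 3.1 Two preliminary facts.

Call $\{i,j\}$ an *edge* if $i\ne j$ and $a_i^*a_j\neq0$.

**Lemma 1** Let (1) be well-posed.

(a) Only $0$ and $\mathbb C^n$ are invariant under all $\Pi_i$. Hence the rows span $\mathbb C^n$ and the edges form a connected graph.

(b) No nonzero multiples of the rows have a real Gram matrix.

***Proof.*** (a) If $V$ is invariant, each row lies in $V$ or in $V^\perp$. The vector $\mathrm iP_V\hat x$ is then real-orthogonal to all $\Pi_i\hat x$. By (W2), $P_V\hat x\in\mathbb R\hat x$, so $\hat x$ lies in $V$ or in $V^\perp$. That subspace contains every $\Pi_i\hat x$, so it is $\mathbb C^n$ by (W2).

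(b) Otherwise all $\Pi_i$ are real matrices in some orthonormal basis. The conjugate of $\hat x$ is then a solution, so by (W1) we may take $\hat x$ real. The $\Pi_i\hat x$ now span at most $n<2n-1$ real dimensions. ∎

**Lemma 2** Let $P_1,\dots,P_m$ be orthogonal projectors on a real Euclidean space, with mean $H\succ0$. Under (2), the recursion

$$e_{k+1}=e_k-\frac\alpha\eta\sum_{i\in\gamma_k}P_ie_k+\beta(e_k-e_{k-1})$$

satisfies $\mathbb E\|(e_k,e_{k-1})\|^2\le Cq_1^k\|(e_0,e_{-1})\|^2$ for some $q_1<1$.

***Proof.*** Let

$$V(e,e')=\|e-\beta e'\|^2+\frac{2\alpha\beta}{1+\beta}\langle e,He'\rangle .$$

Diagonalizing $H$ shows that $V$ is positive definite. Put $G=\eta^{-1}\sum_{i\in\gamma}P_ie$. Expanding gives

$$\mathbb EV(e^+,e)=V(e,e')-2\alpha(1-\beta)\langle e,He\rangle+\alpha^2\mathbb E\|G\|^2-\frac{2\alpha^2\beta}{1+\beta}\|He\|^2 .$$

Since $\mathbb E\|G\|^2\le\|He\|^2+\langle e,He\rangle/\eta$ and $\|He\|^2\le\langle e,He\rangle$,

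$$\mathbb EV(e^+,e)\le V(e,e')-\alpha(1-\beta)\Big(2-\frac\omega\eta-\frac\alpha{1+\beta}\Big)\langle e,He\rangle .$$

Thus $V_k=V(e_k,e_{k-1})$ has nonincreasing mean, and $\sum_k\mathbb EV_k\le CV_0$. So $\mathbb EV_k$ halves within a fixed number of steps, and the Markov property finishes the proof. ∎

### 3.2 Leaving bounded sets.

**Lemma 3** Assume (W1), $\hat x\neq0$ and (2). Let $\mathcal U$ be an open set containing $\{(z,z):z\in Z\}$. For every $R$, the set $\mathcal U\cup\{\|\xi\|>R\}$ is reachable from every bounded set.

***Proof.*** Suppose not, and let $\mathcal Q=\{\|\xi\|\le R\}\setminus\mathcal U$. The decreasing sets

$$\mathcal Q_N=\{\xi:F_w\xi\in\mathcal Q\text{ whenever }|w|\le N\}$$

are nonempty. Hence $\mathcal T=\bigcap_N\overline{\mathcal Q_N}$ is a nonempty compact subset of $\mathcal Q$.

Given $\xi\in\mathcal T$, approximate it by points of $\mathcal Q_N$, along a subsequence on which each $\operatorname{sgn}(a_i^*x)$ converges to some $s_i$. Then $a_i^*x=|a_i^*x|s_i$. Every step from $\xi$, computed with $s_i$ in place of $\operatorname{sgn}(a_i^*x)$, stays in $\mathcal T$. We use these steps for the rest of the proof.

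*Step 1: all residuals on $\mathcal T$ are small.* Fix $i\neq j$, and change the phase of $a_j$ so that $a_i^*a_j=\nu\in[0,\mu]$. Write $t_i=a_i^*x$, $u=(a_i-\nu a_j)^*p$ and $\omega'=\omega(1-\nu^2)$. By (3), the block $[j]$ preserves $u$, and the block $[i]$ changes $u$ by $-\omega'(t_i-b_is_i)$.

Start at a state where $|u|$ attains its maximum $\bar u$ on $\mathcal T$. Put $e=\operatorname{sgn}u$ and hold row $j$. Then $t_i-\nu t_j\to u$. Since $a_j^*p$ stays bounded, the time averages of $t_j-b_js_j$ tend to zero. Therefore

$$\limsup\operatorname{Re}(\bar et_i)\ge\bar u-\nu b_j.$$

Applying $[i]$ at times approaching this upper limit gives

$$-\bar u\le\bar u-\omega'(\bar u-\nu b_j-b_i),$$

that is, $\bar u\le\omega'(b_i+\nu b_j)/(\omega'-2)$. At any state of $\mathcal T$, applying $[i]$ shows that $\omega'|r_i|\le2\bar u$. Hence, on $\mathcal T$ and for all $i$,

$$|r_i|\le\delta b,\qquad \delta:=\frac{2(1+\mu)}{\omega(1-\mu^2)-2}. \tag{4}$$

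By (2), $\delta\le0.34$ and $\mu\delta/(1-\delta)^2\le1/5$.

*Step 2: holding the row with the largest measurement leads to rest.* Say $b_1=b$. Hold row 1 from a state of $\mathcal T$, and now write $t_k=a_1^*x_k$. By (4), $\big||t_k|-b\big|\le\delta b$.

Let $\varphi_k$ be the angle from $t_{k-1}$ to $t_k$, and let

$$J_k=\operatorname{Im}(\bar t_{k-1}t_k)=|t_{k-1}||t_k|\sin\varphi_k.$$

The iteration gives $J_{k+1}=\beta J_k$ and

$$|t_{k+1}|\cos\varphi_{k+1}=(1+\beta-\alpha)|t_k|+\alpha b-\beta|t_{k-1}|\cos\varphi_k. \tag{5}$$

If $|\sin\varphi_k|\le1/5$, then $\cos\varphi_k>0$. Otherwise the right side of (5) would be at least $(1+1.97\beta)(1-\delta)b>(1+\delta)b$. Consequently

$$|\sin\varphi_k|\le1/5\ \Longrightarrow\ |\varphi_k|\le1.01|\sin\varphi_k| . \tag{6}$$

So the angles are summable. By (5), $|t_k|-b$ obeys the stable recursion with characteristic polynomial $z^2-(1+\beta-\alpha)z+\beta$, up to an error tending to zero. Thus $|t_k|\to b$. By (3), the component orthogonal to $a_1$ also converges.

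The limit belongs to the compact set $\mathcal T_0$ of rest states in $\mathcal T$ with $r_1=0$. In particular, $\mathcal T_0$ is nonempty.

*Step 3: the effect of one kick.* Fix $j\ne1$, with $a_1^*a_j=\nu\in[0,\mu]$. Suppose that $\rho=\max_{\mathcal T_0}|r_j|>0$. At a maximizer write

$$r=r_j=\pm\rho,\qquad a_j^*x=(b_j+r)s_j,\qquad a_1^*x=be^{\mathrm i\psi}s_j.$$

Apply one block with $l\ge1$ copies of $j$ and $\eta-l$ copies of $1$, and then hold row 1. Put $\lambda=\omega l/\eta$.

The first step gives $J_1=(1-\beta)\lambda r\nu b\sin\psi$. Since $(1-\beta)\lambda\le1$, all $|\sin\varphi_k|\le\mu\delta/(1-\delta)^2\le1/5$. By (6), the total rotation of $a_1^*x$ is

$$\varphi=\vartheta\,\lambda r\nu\sin\psi/b,\qquad 0\le\vartheta\le1.01/0.66^2<2.4 .$$

The quantity $(a_j-\nu a_1)^*p$ changes only in the first step, by $-\lambda r(1-\nu^2)s_j$. So the limiting state, which lies in $\mathcal T_0$, has

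$$a_j^*x=(b_j+r-\lambda r\Gamma)s_j,\qquad \Gamma=1-\nu^2-\frac{\nu be^{\mathrm i\psi}(e^{\mathrm i\varphi}-1)}{\lambda r}.$$

Use $|e^{\mathrm i\varphi}-1|\le|\varphi|$ and $|e^{\mathrm i\varphi}-1-\mathrm i\varphi|\le\varphi^2/2$. The term $\mathrm i\varphi$ contributes $\vartheta\nu^2\sin^2\psi\ge0$ to $\operatorname{Re}\Gamma$. We obtain

$$|\Gamma-(1-\nu^2)|\le2.4\nu^2,\qquad \operatorname{Re}\Gamma\ge1-\nu^2-3\lambda\delta . \tag{7}$$

With $B=b_j/\rho$, maximality of $\rho$ requires

$$B-1\le|B\pm(1-\lambda\Gamma)|\le B+1 \tag{8}$$

for every available $\lambda$, where the sign is that of $r$. Every closed interval of length 2 in $(0,\omega]$ contains an available $\lambda$. If $r=-\rho$, any $\lambda$ with $\lambda\operatorname{Re}\Gamma>2$ violates (8). Both cases below provide such a $\lambda$, so it remains to treat $r=\rho$.

*Step 4a: $\mu\le1/4$.* Here $|\Gamma-1|\le0.22$. Taking $\lambda=\omega\ge10$ in (8) gives $7.8-B-1\le B+1$, so $B\ge2.9$. For $\lambda\in[2.6,4.6]$ we then have

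$$|B+1-\lambda\Gamma|\le\max\{B+1-0.78\lambda,\ 1.22\lambda-B-1\}<B-1,$$

contrary to (8).

*Step 4b: $\mu>1/4$.* Let $h=1-\mu^2$, so that $\delta\le h^4/4000$. By (7), $\operatorname{Re}\Gamma\ge h/2$ and $|\Gamma|\le2.4$ whenever $\lambda\le600h^{-3}$. Put $B'=B+1$. For $\lambda\in[8/h,10/h]$,

$$|B'-\lambda\Gamma|^2\le B'^2-8B'+576h^{-2}.$$

If $B'\ge2$, the left side is at least $(B'-2)^2$ by (8). In either case $B'\le144h^{-2}$. Now $\lambda\in[577h^{-3},579h^{-3}]$ gives $|B'-\lambda\Gamma|\ge\lambda h/2-B'>B'$, contrary to (8).

Thus every $r_j$ vanishes on $\mathcal T_0$. By (W1), $\mathcal T_0\subset\mathcal U$, a contradiction. ∎

### 3.3 Steering with two rows.

Fix an edge $e=\{i,j\}$. This subsection uses only (2), and $b_i,b_j\ge0$ are arbitrary.

Change the phase of $a_j$ so that $\nu=a_i^*a_j>0$, and put $s=\sqrt{1-\nu^2}$. Identify $E=\operatorname{span}_{\mathbb C}(a_i,a_j)$ isometrically with $\mathbb C^2$, so that $a_i,a_j$ are real and

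$$\Pi_i,\Pi_j=\tfrac12(I+\nu\sigma_3\pm s\sigma_1),\qquad \sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

We use only blocks made of $i$ and $j$. On $E^\perp$ they preserve $p$ and multiply $v$ by $\beta$. On $E$ they define a closed system in the variable

$$X=(x,\tilde x)=(x_E,\sqrt\beta\,x'_E)\in\mathbb C^4.$$

A block with $l$ copies of $i$ has linear part $\sqrt\beta\,M(S)$, where

$$M(S)=\begin{pmatrix}S&-I\\I&0\end{pmatrix}\in\mathrm{Sp}(4,\mathbb R),\qquad S=\frac{(1+\beta)I-\alpha H}{\sqrt\beta},\qquad H=\tfrac l\eta\Pi_i+\big(1-\tfrac l\eta\big)\Pi_j .$$

Write $L_w=\beta^{|w|/2}M_w$.

If $l/\eta\in[1/3,2/3]$, the eigenvalues of $\alpha H$ lie between $2\alpha s^2/9>(1-\sqrt\beta)^2$ and $1$. Those of $S$ then lie in $(0,2)$, so the integer powers of $M(S)$ are bounded. Since $\eta\ge6$, there are two consecutive such values of $l$. Call their matrices $M_0=M(S_0)$ and $M_1=M(S_1)$, and call the steps of the first block $F_0$ and $L_0$. We have

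$$S_0-S_1=\epsilon\sigma_1,\qquad 0<\epsilon=\frac{\alpha s}{\eta\sqrt\beta}<1.$$

Identify $X$ with the real matrix $(\operatorname{Re}X,\operatorname{Im}X)$. The symplectic product of its columns is $\operatorname{Im}(x^*\tilde x)$. Let $\mathcal N$ be the cone where this product vanishes, and let $\mathcal N^\circ$ be its dense subset of rank-two matrices. By Witt's theorem, $\mathrm{Sp}(4,\mathbb R)$ acts transitively on $\mathcal N^\circ$.

**Lemma 4** (a) Each of the sets $\{M_w\}$ and $\{M_0^{-|w|}M_w\}$ is dense in $\mathrm{Sp}(4,\mathbb R)$.

(b) There is a word $w_*$ such that $W=L_{w_*}$ has two complementary invariant planes in $\mathbb R^4$. The first, $P$, is isotropic, and $W|_P$ is conjugate to a rotation times some $\Lambda>1$. On the second, $W$ has spectral radius less than 1.

***Proof.*** (a) Let $\widetilde G$ be the closed semigroup generated by $(M_0,M_0)$ and $(M_0,M_1)$. The inverse of each generator is a limit of its positive powers, so $\widetilde G$ is a group. It suffices to show that the closed subgroup $G=\{g:(I,g)\in\widetilde G\}$ is all of $\mathrm{Sp}(4,\mathbb R)$. Note that $M_0$ normalizes $G$. Put

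$$n_+(B)=\begin{pmatrix}0&B\\0&0\end{pmatrix},\quad n_-(B)=\begin{pmatrix}0&0\\B&0\end{pmatrix},\quad d(B)=\begin{pmatrix}B&0\\0&-B^T\end{pmatrix}.$$

The group $G$ contains $M_0M_1^{-1}=\exp n_+(\epsilon\sigma_1)$ and $M_0^{-1}M_1=\exp n_-(\epsilon\sigma_1)$. These are the images of $\left(\begin{smallmatrix}1&\epsilon\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\ \epsilon&1\end{smallmatrix}\right)$ under an embedding of $\mathrm{SL}_2(\mathbb R)$.

Shimizu's lemma [14] states that a discrete subgroup of $\mathrm{SL}_2(\mathbb R)$ containing $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has no element whose lower left entry has modulus in $(0,1)$. As $0<\epsilon^2<1$, our two matrices generate a nondiscrete group. The Lie algebra of its closure is nonzero and invariant under both unipotents, so it is $\mathfrak{sl}_2$. Hence the Lie algebra $\mathfrak g$ of $G$ contains $n_\pm(\sigma_1)$.

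It follows that $M=M(S)$ normalizes $G$, where $S=\operatorname{diag}(d_1,d_2)$ is the diagonal part of $S_0$. The numbers $d_1,d_2$ are positive, and they are distinct because $\nu>0$. Direct multiplication gives

$$Mn_+(\sigma_1)M^{-1}=-d(S\sigma_1)+d_1d_2\,n_+(\sigma_1)-n_-(\sigma_1),$$

$$M^{-1}n_-(\sigma_1)M=d(\sigma_1S)-n_+(\sigma_1)+d_1d_2\,n_-(\sigma_1).$$

The matrices $S\sigma_1$ and $\sigma_1S$ span the off-diagonal matrices, so $\mathfrak g\supset d(\mathfrak{sl}_2)$. This algebra acts irreducibly on symmetric $2\times2$ matrices. So $\mathfrak g$ contains $n_\pm(B)$ for all symmetric $B$, and these generate $\mathfrak{sp}(4,\mathbb R)$. Since $\mathrm{Sp}(4,\mathbb R)$ is connected, (a) follows.

(b) Take $W=L_{[i]}^kL_{[j]}^k$. The reflection $\mathcal R=\sigma_3\oplus\sigma_3$ exchanges the two rows, so $W=\beta^kN^2$ with $N=M_{[i]}^k\mathcal R$ symplectic. Define $\phi\in(0,\pi/2)$ and $\kappa>0$ by

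$$2\cos\phi=(1+\beta-\alpha)/\sqrt\beta,\qquad e^{-2\kappa}=\beta.$$

Group the coordinates along $a_i$ and along its orthogonal complement in $E$. Then

$$N=\begin{pmatrix}\nu A_1&sA_1\\ sA_2&-\nu A_2\end{pmatrix},\qquad A_1=\begin{pmatrix}2\cos\phi&-1\\1&0\end{pmatrix}^{k},\quad A_2=\begin{pmatrix}2\cosh\kappa&-1\\1&0\end{pmatrix}^{k}.$$

The diagonal blocks of $N+N^{-1}$ are the scalars $2\nu\cos k\phi$ and $-2\nu\cosh k\kappa$. Its off-diagonal blocks are $s(A_1+A_2^{-1})$ and the adjugate of that matrix. So its eigenvalues $\zeta$ satisfy

$$(\zeta-2\nu\cos k\phi)(\zeta+2\nu\cosh k\kappa)=s^2(2+\operatorname{tr}A_1A_2). \tag{9}$$

Splitting off the traceless parts of $A_1$ and $A_2$ gives

$$\operatorname{tr}A_1A_2=2\cos k\phi\cosh k\kappa-2Q\sin k\phi\sinh k\kappa,\qquad Q=\frac{1-\cos\phi\cosh\kappa}{\sin\phi\sinh\kappa}.$$

Since $\beta\ge0.9$ and $1-\beta\le\alpha/10$,

$$4\beta\sin^2\phi=2\alpha(1+\beta)-\alpha^2-(1-\beta)^2\in[2.79\alpha,4\alpha],$$

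$$4\beta(1-\cos\phi\cosh\kappa)=\alpha(1+\beta)-(1-\beta)^2\ge1.89\alpha .$$

Also $2\sqrt\beta\sinh\kappa=1-\beta$. Hence $Q\ge0.945\,\omega$, $\kappa/\phi\le0.06$ and $\cos\phi\ge0.47$.

Let $k_0\ge0.4/\kappa$ be the least real number with $k_0\phi\equiv\pi/2\pmod{2\pi}$, and take $k=\lceil k_0\rceil$. Then $k\kappa\in[0.4,1]$, $\sin k\phi\ge0.47$ and $\cos k\phi\le0$. Put $Y=\sinh k\kappa\in[0.41,1.18]$. By (9) and $\omega s^2\ge9.3$, the roots $\zeta$ are nonreal, with

$$(\operatorname{Im}\zeta)^2=-s^2(2+\operatorname{tr}A_1A_2)-\nu^2(\cos k\phi+\cosh k\kappa)^2\ge8Y-2-Y^2>4Y^2 .$$

Thus $N$ has eigenvalues $z,\bar z,1/z,1/\bar z$, with $z$ nonreal and $|z|-|z|^{-1}>2\sinh k\kappa$.

Let $P$ be the real plane belonging to $z,\bar z$. Then $\Lambda=\beta^k|z|^2>1$. The plane is isotropic, because $N$ preserves the symplectic form but multiplies area on $P$ by $|z|^2\neq1$. The other two eigenvalues of $W$ have modulus $\beta^k|z|^{-2}<1$. ∎

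The next lemma controls the descent, despite the discontinuity of $\operatorname{sgn}$.

**Lemma 5** For every $X_*\in\mathcal N$ and $\varepsilon>0$ there are $X_\infty\in\mathcal N$ and $\varepsilon'>0$ such that, for all large $k$ and all $X\in\mathbb C^4$,

$$\|L_0^kX-X_\infty\|<\varepsilon'\ \Longrightarrow\ \|F_0^kX-X_*\|<\varepsilon .$$

***Proof.*** We have $F_0(x,\tilde x)=\sqrt\beta\,(f(x)-\tilde x,\ x)$ for a function $f$ with $x^*f(x)$ real. So $F_0$ is a bijection of $\mathbb C^4$ that maps $\mathcal N$ onto itself.

Give $\mathcal N$ its surface measure divided by the gradient norm of $\operatorname{Im}(x^*\tilde x)$. This measure is symmetric in $x,\tilde x$ and homogeneous of degree 6. It equals $\|x\|^{-1}dx$ times Lebesgue measure on the hyperplane $\{\tilde x:\operatorname{Im}(x^*\tilde x)=0\}$. The map $\tilde x\mapsto f(x)-\tilde x$ is an isometry of that hyperplane, so $F_0$ multiplies the measure by $\beta^3$. The same formula shows that

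$$\{X\in\mathcal N:\|X\|\le R,\ \min(|a_i^*x|,|a_j^*x|)\le t\}$$

has measure at most $CR^4t^2$.

Let $\|\cdot\|_0$ be an $M_0$-invariant norm. For $X_0\in\mathcal N$ within $\varepsilon/2$ of $X_*$, put $X_k=F_0^{-k}X_0$. Then $\|X_k\|\le C\beta^{-k/2}$.

Let $\tau_k$ be the value of $\min(|a_i^*x|,|a_j^*x|)$ at $X_k$. The set of $X_0$ for which $\tau_k\le\beta^{-k/4}$ has measure at most

$$C\beta^{3k}\beta^{-2k}\beta^{-k/2}=C\beta^{k/2}.$$

By the Borel–Cantelli lemma, we can fix $X_0$ with all $\tau_k>0$ and $\sum_k1/\tau_k<\infty$.

The sequence $L_0^kX_k\in\mathcal N$ has increments $O(\beta^{k/2})$, so it has a limit $X_\infty\in\mathcal N$. The inequality $|\operatorname{sgn}t'-\operatorname{sgn}t|\le2|t'-t|/|t|$ gives, for every $X$,

$$\|F_0X-X_{k-1}\|_0\le\sqrt\beta\,(1+C/\tau_k)\|X-X_k\|_0 .$$

Multiplying these bounds, we get

$$\|F_0^kX-X_0\|_0\le C\beta^{k/2}\|X-X_k\|_0=C\|L_0^kX-L_0^kX_k\|_0,$$

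with $C$ independent of $k$. The claim follows. ∎

For $x\in\mathbb C^n$, let $\chi_e(x)$ be the smaller singular value of the real $2\times2$ matrix $(\operatorname{Re}x_E,\operatorname{Im}x_E)$. This function is 1-Lipschitz and positively homogeneous. It is positive exactly when

$$f_e(x):=\operatorname{Im}(x^*\Pi_i\Pi_jx)\neq0 .$$

**Lemma 6** There is a constant $C_e$ with the following property. Let $K$ be a bounded set of states with $\chi_e(p)\ge C_e(1+\|v\|)$, let $K_E\subset E$ be bounded, and let $\varepsilon>0$. There is $T$ such that, for all $\xi\in K$ and $u\in K_E$, some word of length at most $T$ leads from $\xi$ to a state with

$$\|p^+-(p+u)\|+\|v^+\|\le\varepsilon.$$

***Proof.*** By passing to a finite net, it suffices to bring $X$ close to one prescribed rest state $X_*$, using a long word. The $E^\perp$ component then has small velocity and unchanged $p$. Note that $X_*\in\mathcal N$. Take $X_\infty$ and $\varepsilon'$ from Lemma 5.

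*Expansion.* Let $\pi$ be the projection onto $P$ along the second plane of Lemma 4(b). By Lemma 4(a), there is a word $w_0$ such that $\pi L_{w_0}$ is injective on the plane of real rest states. Put $X^{(N)}=F_{w_*}^NF_{w_0}X$.

Since $F_{w_*}-W$ is bounded, $(I-\pi)X^{(N)}$ stays bounded and

$$\Lambda^{-N}\pi X^{(N)}=\Lambda^{-N}W^N\pi L_{w_0}X+O(1),$$

where the $O(1)$ term is bounded independently of $X$ and $N$. The smaller singular value of the right side is at least $c\chi_e(p)-C(1+\|v\|)$. This is at least 1 if $C_e$ is large enough.

Choose integers $k_N$ with $\beta^{k_N/2}\Lambda^N\in(\sqrt\beta,1]$. As $P$ is isotropic, $Y_N=\beta^{k_N/2}X^{(N)}$ approaches a compact set $K'\subset\mathcal N^\circ$, uniformly over $K$.

*Aiming.* Let $\mathcal O$ be the compact closure of the powers of $M_0$. For each $(O,Y)\in\mathcal O\times K'$, Lemma 4(a) and transitivity on $\mathcal N^\circ$ give a word $w$ with

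$$\|OM_0^{-|w|}M_wY-X_\infty\|<\varepsilon'/2 .$$

By compactness, finitely many words serve all $O\in\mathcal O$ and all $Y$ near $K'$.

*Descent.* For large $N$, choose such a word for $(M_0^{k_N},Y_N)$, and put $k=k_N-|w|$. Then

$$L_0^kF_wX^{(N)}=M_0^{k_N}M_0^{-|w|}M_wY_N+O(\beta^{k/2}).$$

For one large $N$, valid on all of $K$, this lies within $\varepsilon'$ of $X_\infty$. By Lemma 5, $F_0^kF_wX^{(N)}$ is as close to $X_*$ as required. ∎

### 3.4 Reaching the solution.

For an edge $e$, let $G_e$ be the group acting on $E$ by real $2\times2$ matrices of positive determinant, and on $E^\perp$ by the identity. Let $\mathcal G$ be the group generated by all $G_e$. Every $g\in\mathcal G$ has the following property:

$$\text{there is a sequence of words with }L_w(x,x)\to(gx,gx)\text{ for all }x\in\mathbb C^n. \tag{10}$$

For $g\in G_e$, apply Lemma 6 with $b_i=b_j=0$, starting from rest at a large multiple of $(1,\mathrm i)^T\in E$. Since $L_w$ is real on $E$, taking real and imaginary parts gives (10) on a basis of $E$. Rest states in $E^\perp$ are fixed. Property (10) passes to products, by choosing the later word first.

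**Lemma 7** If (1) is well-posed, then $\mathcal G$ acts transitively on $\mathbb C^n\setminus\{0\}$.

***Proof.*** The group $\mathcal G$ is a connected immersed Lie group, and its Lie algebra contains all $\Pi_i$. By Lemma 1(a), each nonzero orbit spans $\mathbb C^n$.

Polynomials restrict to real analytic functions on an orbit. We can therefore choose a point $x$ of the orbit at which the following are all nonzero:

- each $a_i^*x$;
- each $(a_l-\Pi_ja_l)^*x$ with $j\ne l$;
- each $f_e$ that does not vanish on the whole orbit.

By Lemma 1(b), applied to the vectors $\Pi_ix$, some edge has $f_e(x)\neq0$. For any such edge $e=\{i,j\}$, the tangent space of the orbit at $x$ contains the complex plane $E$.

Suppose that an adjacent edge $e'=\{j,l\}$ had $f_{e'}(x)=0$. Then $f_{e'}$ would vanish on the orbit, and so would its derivative at $x$ along $za_j$, for every $z\in\mathbb C$. But that derivative is

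$$\operatorname{Im}\big(\bar z\,(a_j^*a_l)\,(a_l-\Pi_ja_l)^*x\big),$$

which is nonzero for some $z$.

By connectedness of the graph, $f_e(x)\ne0$ for all edges, and the tangent space is $\mathbb C^n$. So every nonzero orbit is open. Since $\mathbb C^n\setminus\{0\}$ is connected, there is only one. ∎

**Lemma 8** Under the assumptions of Theorem 1, every open set $\mathcal U\supset\{(z,z):z\in Z\}$ is reachable from every bounded set.

***Proof.*** By Lemma 3, it suffices to treat bounded sets of states with $\|\xi\|\ge R_0$, for one large $R_0$.

List the edges as $e_1,\dots,e_L$, with planes $E_1,\dots,E_L$. Working backwards, choose $u_l\in E_l$ so that the sums $z_l=u_l+\dots+u_L$ satisfy $\chi_{e_l}(z_l)>0$.

We claim that the linear dynamics brings any unit state arbitrarily close to $(z_1,z_1)$. If $p=0$, then $x\neq0$, and one step with a suitable $[i]$ makes $p\neq0$. Next choose $j$ with $p\notin\mathbb Ca_j$ and hold row $j$. The linear iteration converges to rest at $(I-\Pi_j)p\ne0$. Lemma 7 and (10) now prove the claim.

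Fix $\varepsilon>0$. By compactness, finitely many words bring all unit states within $\varepsilon$ of $(z_1,z_1)$. So if $R=\|\xi\|\ge R_0$ and $R_0$ is large, one of them gives

$$\|F_w\xi-R(z_1,z_1)\|\le2\varepsilon R.$$

The planes $E_l$ span $\mathbb C^n$. At the new state we can therefore write

$$p=\hat x+\sum_{l=1}^L(Ru_l+u_l'),\qquad u_l'\in E_l,\qquad \|u_l'\|+\|v\|\le C(\varepsilon R+1).$$

Take $\varepsilon$ small and then $R_0$ large. For every $l$ we then have

$$\chi_{e_l}\Big(\hat x+\sum_{k\ge l}(Ru_k+u_k')\Big)\ge cR\ge C_{e_l}(2+\|v\|)+1 .$$

Lemma 6 thus applies successively for $l=1,\dots,L$, with $u=-(Ru_l+u'_l)$ and an arbitrarily small tolerance. The final state is arbitrarily close to $(\hat x,\hat x)$. The word lengths are bounded on bounded sets. ∎

### 3.5 Proof of Theorem 1.

Put $D(\xi)=\operatorname{dist}(x,Z)^2+\|v\|^2$. Since $|r_i(x)|\le\operatorname{dist}(x,Z)$, one step increases $D$ by at most a constant factor.

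*Near the solution.* Let $z\in Z$ be nearest to $x$. If $b_i>0$, let $P_i$ be the real orthogonal projector onto $\mathbb R\,\Pi_iz$. If $b_i=0$, let $P_i=\Pi_i$. Then

$$g_i(z+h)=P_ih+O(\|h\|^2).$$

By (W2), the common kernel of the $P_i$ is $\mathbb R\,\mathrm iz$. On its orthogonal complement, Lemma 2 applies to the linearized iteration. Along $\mathrm iz$, the linearized velocity decays like $\beta^k$. A displacement along $\mathrm iz$ affects $\operatorname{dist}(\cdot,Z)$ only to second order.

Choosing first $T_0$ large and then $\varepsilon_0$ small, we get $\mathbb ED(\xi_{T_0})\le D(\xi_0)/4$ whenever $D(\xi_0)\le\varepsilon_0$. Let $\tau$ be the first $j$ with $D(\xi_{jT_0})>\varepsilon_0$. Then

$$\mathbb E[D(\xi_{jT_0});\tau\ge j]\le4^{-j}D(\xi_0),\qquad \mathbb P(\tau=j)\le4^{-j}D(\xi_0)/\varepsilon_0 . \tag{11}$$

*Far from the solution.* Lemma 2 with $P_i=\Pi_i$ gives $\mathbb E\|L_{\gamma_1}\cdots L_{\gamma_j}\|^2\le Cq_1^j$. Since $\|F_\gamma\xi-L_\gamma\xi\|\le b$, variation of constants gives

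$$\mathbb E\|\xi_k\|^2\le Cq_1^k\|\xi_0\|^2+C . \tag{12}$$

It also shows that $\|\xi_k\|$ is stochastically dominated by the square integrable variable

$$(\|\xi_0\|+b)\sum_{j\ge0}\|L_{\gamma_1}\cdots L_{\gamma_j}\|.$$

So $D(\xi_k)$ is uniformly integrable, over all $k$ and over $\xi_0$ in a bounded set $K$.

*Bounded sets.* By (12), there is a fixed ball that is reached from any bounded set, after a bounded time, with probability at least $1/2$. By Lemma 8, for each $\varepsilon>0$ the set $\{D<\varepsilon\}$ is reached from that ball within some time $T$, with probability at least $m^{-\eta T}$.

Repeating these attempts shows that the hitting time of $\{D<\varepsilon\}$ is tight, uniformly over $K$. With (11), this gives $D(\xi_k)\to0$ in probability, uniformly over $K$. By uniform integrability,

$$\sup_{\xi_0\in K}\mathbb ED(\xi_k)\to0 . \tag{13}$$

*One contraction for all states.* If $D(\xi_0)\le\varepsilon_0$, the exit state $\xi_{\tau T_0}$ lies in a fixed bounded set. Let $\epsilon_j\to0$ be the supremum in (13) for that set at time $jT_0$. By (11),

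$$\mathbb ED(\xi_{NT_0})\le D(\xi_0)\Big(4^{-N}+\varepsilon_0^{-1}\sum_{j=1}^N4^{-j}\epsilon_{N-j}\Big)\le\tfrac12D(\xi_0)$$

for large $N$. The same bound follows from (12) when $D(\xi_0)$ exceeds a large constant, and from (13) in the intermediate range.

So one $N$ works for all states. Iterating gives $\mathbb ED(\xi_k)\le Cq^kD(\xi_0)$, and $D(\xi_0)=\operatorname{dist}(x_0,Z)^2$. By the Borel–Cantelli lemma, $D(\xi_k)$ decays geometrically almost surely. In particular so does $\|x_k-x_{k-1}\|$, and $x_k$ converges linearly to a point of $Z$. ∎

## 4. Measurements and initial points

### 4.1 The number of measurements.

**Corollary 1** Let $\hat x\ne0$. The conclusion of Theorem 1 holds in each of the following cases.

(a) $m\ge2n$, the rows lie outside a null set depending on $\hat x$, and (2) holds.

(b) The rows determine every signal up to phase, $\mu<1$, and (2) holds.

(c) $m\ge2n$, the rows are normalized independent standard complex Gaussian vectors, and $(\alpha,\beta,\eta)=(1,0.9,8)$. Here the conclusion holds with probability at least $1-\frac{m^2}{2}(15/16)^{n-1}$ over the rows.

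***Proof.*** (a) We repeat the dimension count of [15], using unnormalized rows. The matrices $xx^*\neq\hat x\hat x^*$ form a semialgebraic set of dimension $2n-1$. For each of them, the vectors $a$ with $a^*(xx^*-\hat x\hat x^*)a=0$ form a set of dimension at most $2n-1$. So the systems violating (W1) have dimension at most $(2n-1)(m+1)<2nm$.

As $a$ varies, the vectors $aa^*\hat x$ span a real space of dimension $2n-1$. Hence (W2) fails only on a proper algebraic subset. The same is true of the condition $\mu<1$.

(b) Injectivity implies (W2) at every nonzero signal, by [16, Theorem 4].

(c) Combine (a) with $\mathbb P(|a_i^*a_j|>1/4)=(15/16)^{n-1}$ and a union bound. ∎

The count $2n$ cannot be lowered. Xu [17] proved that no family of $m\le2n-1$ rows determines almost every signal.

### 4.2 Sensitivity to initial points under small momentum.

**Theorem 2** Let $m\ge2n$, $\alpha=1$, $0\le\beta\le1/5$ and $\eta\ge1$. There is a nonempty open set of problems $(a_1,\dots,a_m,\hat x)$ with the following property. For an open nonempty set of initial points, and for every sequence of blocks,

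$$\operatorname{dist}(x_k,Z)\ge\|\hat x\|\quad\text{for all }k.$$

If $n\ge3$ and $m^2(15/16)^{n-3}<2$, these problems can be taken with $\mu<1/4$.

Almost all of these problems are well-posed, by the proof of Corollary 1. So for large $n$, $m=2n$, $\alpha=1$ and $\eta=8$, there is a set of problems of positive measure on which $\beta=0.9$ succeeds from every initial point while $\beta=0.2$ can be trapped forever.

The induction below adapts an argument for products of linear projections [18].

***Proof.*** Let $\hat x$ and $z'$ be the first two coordinate vectors, and put $d=2n-1$. Take unit rows

$$a_i=(\rho_ie^{\mathrm i\theta_i},\ \rho_i,\ w_i),\qquad \rho_i>0,\quad w_i\in\mathbb C^{n-2}.$$

Then the circle $Z'=\{e^{\mathrm i\theta}z'\}$ also solves (1), and the gradient of $r_i$ at $z'$ is $a_i$. Vectors of this form span the $d$-dimensional real orthogonal complement of $\mathrm iz'$. For a generic choice, any $d$ of the rows are linearly independent over $\mathbb R$. For the last assertion, take $\rho_i$ small and take the $w_i$ with coherence below $1/4$, which the union bound above permits.

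Consider any problem within a small distance $\varepsilon$ of this one. All estimates below concern states near a rest state on $Z'$, and their constants do not depend on $\varepsilon$.

For a step with block $\gamma$, put $\ell=\|v\|+\sum_{i\in\gamma}|r_i(x)|$. The step has length at most $\ell$. For $y$ near $x$, put

$$V_y=\|p-y\|^2+\tfrac25\|v\|^2.$$

We have

$$\operatorname{Re}\big((x-y)^*g_i(x)\big)=r_i(x)\big(r_i(x)-r_i(y)+O(\|x-y\|^2)\big).$$

Let $\varrho^2=\eta^{-1}\sum_{i\in\gamma}r_i(x)^2\ge\|g_\gamma(x)\|^2$. Up to the error term in (14) below, (3) bounds the change of $V_y$ by

$$-(2\omega-\omega^2-\tfrac25)\varrho^2+2\beta(\omega^2+\tfrac25)\varrho\|v\|-\tfrac25(1-\beta^2)\|v\|^2 .$$

Since $1\le\omega\le5/4$ and $0.5375\cdot0.384>0.3925^2$, this form is negative definite. Hence

$$V_y^+\le V_y-c\ell^2+C\ell\Big(\max_{i\in\gamma}|r_i(y)|+\|x-y\|^2\Big). \tag{14}$$

For a set $S$ of rows, let $\Delta_S=\|v\|+\max_{i\in S}|r_i(x)|$, evaluated at the start of a word. We prove the following statement for $k\le d-1$.

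**(H$_k$)** Starting close enough to a rest state on $Z'$, every word using a set $S$ of at most $k$ rows has $\sum\ell\le C_k\Delta_S$.

Statement (H$_0$) is vacuous. Assume (H$_{k-1}$), where $k\le d$. Call a word a *$k$-epoch* if it uses at least $k$ rows, but uses fewer than $k$ without its last block. If $S$ is the set of rows it uses, then

$$c\Delta_S\le\max\ell\le\sum\ell\le C\Delta_S. \tag{15}$$

The upper bound follows from (H$_{k-1}$) and one further step. For the lower bound, order the rows by first use. Before row $i$ is first used, the iterate moves by at most $C\Delta_{S'}$, where $S'$ is the set of rows used earlier. Thus

$$|r_i(x_0)|\le\max\ell+C\Delta_{S'},$$

and induction along the order gives (15).

Summing (14) over the epoch, we find

$$V_y^{\rm end}\le V_y-c\Delta_S^2+C\Delta_S\Big(\max_{i\in S}|r_i(y)|+\Delta_S^2+\|x_0-y\|^2\Big). \tag{16}$$

Now let $|S|=k\le d-1$. Choose $y$ nearest to $p$ on the manifold $\{r_i=0,\ i\in S\}$. By independence of the gradients, $V_y$ is comparable to $\Delta_S^2$. So (16) shows that this minimal $V_y$ contracts by a fixed factor in each epoch.

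Cut a word using $S$ into $k$-epochs and a remainder with fewer than $k$ rows. Summing a geometric series proves (H$_k$). The same sum keeps all states in the required neighborhood.

Finally take $k=d$, and let $V=\min_{y\in Z'}V_y$. Any $d$ gradients span the normal space of $Z'$, and $r_i=O(\varepsilon)$ on $Z'$. Therefore

$$c\sqrt V-C\varepsilon\le\Delta_S\le C(\sqrt V+\varepsilon).$$

For small $V$ and $\varepsilon$, (16) gives $V^{\rm end}\le(1-c)V+C\varepsilon^2$.

Fix a small $V_0$, and then take $\varepsilon$ small. The bound $V\le V_0$ persists from one $d$-epoch to the next. Within an epoch, finished or not, the iterate stays within $C(\sqrt{V_0}+\varepsilon)$ of $Z'$. Since $\operatorname{dist}(Z,Z')=\sqrt2+O(\varepsilon)$ and $\|\hat x\|=1+O(\varepsilon)$, the theorem follows. ∎

### 4.3 Scope of the results.

The proof of Theorem 1 uses rare sequences of blocks, including blocks with repeated rows. It therefore relies on sampling with replacement, and the rate $q$ it yields can be extremely close to 1. It does not account for the running times observed in [9]. The thresholds in (2) are not optimized, and for $\alpha=1$, $\mu\le1/4$ we leave the range $0.2<\beta<0.9$ undecided.

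## References

[1] K. Wei, "Solving systems of phaseless equations via Kaczmarz methods: A proof of concept study," Inverse Probl. 31, 125008 (2015).

[2] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: theoretical guarantees," Inf. Inference 8, 97–123 (2019).

[3] M. Huang and Y. Wang, "Linear convergence of randomized Kaczmarz method for solving complex-valued phaseless equations," SIAM J. Imaging Sci. 15, 989–1016 (2022).

[4] T. Zhang and Y. Feng, "Phase retrieval of complex-valued objects via a randomized Kaczmarz method," Inf. Inference 11, 823–843 (2022).

[5] Y. S. Tan and R. Vershynin, "Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval," arXiv:1910.12837.

[6] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," Math. Program. 176, 5–37 (2019).

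[7] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654.

[8] O. Melnyk, "Stochastic Amplitude Flow for phase retrieval, its convergence and doppelgängers," arXiv:2212.04916.

[9] Q. Duan, L. Zhang, H. Zhang, and H. Wang, "Phase retrieval via randomized block Kaczmarz by averaging with heavy ball momentum."

[10] J. D. Moorman, T. K. Tu, D. Molitor, and D. Needell, "Randomized Kaczmarz with averaging," BIT Numer. Math. 61, 337–359 (2021).

[11] N. Loizou and P. Richtárik, "Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods," Comput. Optim. Appl. 77, 653–710 (2020).

[12] R. Bollapragada, T. Chen, and R. Ward, "On the fast convergence of minibatch heavy ball momentum," arXiv:2206.07553.

[13] S. Meyn and R. L. Tweedie, Markov Chains and Stochastic Stability, 2nd ed., Cambridge University Press (2009).

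[14] H. Shimizu, "On discontinuous groups operating on the product of the upper half planes," Ann. of Math. 77, 33–71 (1963).

[15] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," Appl. Comput. Harmon. Anal. 20, 345–356 (2006).

[16] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," Appl. Comput. Harmon. Anal. 37, 106–125 (2014).

[17] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003.

[18] R. Meshulam, "On products of contractions," Discrete Math. 154, 307–310 (1996).
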